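# The Easy–Hard Transition in Scheduling on Many Processors, Assuming Lattice Problems Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ tasks with independent uniform $B$-bit running times be distributed over $q$ equal processors, and put $k=N/q$. Perfectly balanced schedules are predicted to exist up to $B_c\approx k\log q$ bits. We ask when they can be found. For $k$ between a large constant and $N^{1/10}$, we give an algorithm that finds one with high probability for all $B$ up to a constant fraction of $B_c$, in time $N^{O(1)}2^{O(B/\log(B_c/B))}$. Assuming that short lattice vectors are exponentially hard for circuits to approximate within polynomial factors, in the worst case, we prove the lower bound $2^{\Omega(B/\log k)}$ for $2\le k\le B^{O(1)}$. Under this assumption, in the range of the algorithm and for $k$ at most polylogarithmic in $N$, polynomial time suffices if and only if $B=O(\log N\log k)$.

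---

A parallel computer is finished only when its busiest processor is finished, so its work should be spread as evenly as possible. One may ask whether an even distribution exists, and one may ask whether it can be found in reasonable time. This letter is about the second question.

In the Multiprocessor Scheduling Problem we are given $N$ tasks with integer running times $a_j$ and $q\ge2$ equal processors. A schedule $s$ assigns task $j$ to processor $s_j$ and produces the workloads

$$A_\alpha=\sum_{j:\,s_j=\alpha}a_j ,\qquad \alpha=1,\dots,q. \tag{1}$$

Its *spread* is $\max A_\alpha-\min A_\alpha$. A schedule with spread at most 1 is called *perfect*, and it minimizes the makespan. Finding one is NP-hard, and strongly so when $q$ grows with $N$ [1]. We take the $a_j$ independent and uniform in $\{0,\dots,M-1\}$, where $M=2^B$. We write $k=N/q$ for the mean number of tasks per processor. Logarithms are to base 2.

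Bauke, Mertens and Engel [2], following Gent and Walsh [3] and Mertens [4], computed the average number of perfect schedules for fixed $q$. They predicted that such schedules disappear at

$$B_c=\frac{N\log q}{q-1}. \tag{2}$$

For $q=2$ this is a theorem [5], and Bovier and Kurkova [6] treated fixed $q$ with equally many tasks on each processor. As an upper bound, Eq. (2) holds for every $q$: each of the at most $q^N$ schedules without an idle processor is perfect with probability at most $(3/M)^{q-1}$. Because the cost of a complete search changes its behavior near $B_c$, the region $B<B_c$ was called the "easy" phase in [2].

The known polynomial algorithms reach only a small part of this phase. For $q=2$, differencing [7] and related methods [8] handle $B=O(\log^2N)$. Obstructions for stable algorithms are known much further out [9]. Vafa and Vaikuntanathan [10] derived hardness at $B=\log^{3+\varepsilon}N$ from a worst-case assumption on lattices. To our knowledge the algorithmic and hardness bounds have not been matched for any number of processors. We will match them when the processors are numerous.

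A rough argument suggests the answer. Sorting $N$ random numbers and combining them in suitable pairs cancels about $\log N$ bits. The step can be repeated, but each round doubles the number of tasks in a combination. A processor has room for about $k$ tasks, which allows $\log k$ rounds. One therefore expects efficient algorithms to stop at

$$B\asymp\log N\,\log k . \tag{3}$$

This is the count behind the algorithms of Blum, Kalai and Wasserman [11] and Wagner [12]. It concerns a single processor that can draw on all the tasks. A schedule must serve all processors, the earlier choices bias what is left, and the last processors have almost nothing to choose from. Our main result overcomes these difficulties. Put

$$B_0=\begin{cases}k\log N& \text{if } k\le N^{1/10},\\ k&\text{if } k>N^{1/10}.\end{cases} \tag{4}$$

Note that $B_0$ has the order of $B_c$ if $k\le N^{1/10}$, and also if $q$ is bounded.

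**Theorem 1.** *There are absolute constants $0<c\le\frac12$ and $C$, and a randomized algorithm, with the following property. If $k\ge C$ and $1\le B\le cB_0$, the algorithm finds a perfect schedule with probability $1-O(1/N)$ in time at most*

$$N^{C}\,2^{\,CB/\log(B_0/B)} . \tag{5}$$

The lower bound needs an assumption. The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors of an $n$-dimensional lattice, the longest being as short as possible. All known algorithms that approximate it within a polynomial factor take time $2^{\Omega(n)}$.

**Hypothesis (H).** For every $\mu$ there is a $\delta>0$ such that, for all large $n$, randomized circuits of size $2^{\delta n}$ (times a polynomial in the input length) cannot approximate SIVP within $n^\mu$ on all $n$-dimensional lattices.

**Theorem 2.** *Assume (H). For every $\gamma\ge1$ there is a $\delta>0$ such that the following holds for all large $B$ and all $N,q$ with $2\le k\le B^\gamma$. Every randomized circuit that finds a schedule of spread at most $2^{B/2}$ with probability at least $\frac12$ has size at least $2^{\delta B/\log k}$.*

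Sizes and running times include reading the input. A bound on circuit size then gives a bound on running time, with a smaller $\delta$.

**Corollary.** *Assume (H).*

*(i) Let $C\le k\le(\log N)^{O(1)}$ and $B\le cB_0$. Then perfect schedules exist with high probability, and they can be found in polynomial time if and only if $B=O(\log N\log k)$.*

*(ii) Fix $\varepsilon>0$. If $k$ is large enough and $k^{\varepsilon}\le B\le k^{1-\varepsilon}\log N$, then for any $q\ge2$ the optimal time to find a perfect schedule is $2^{\Theta(\log N+B/\log k)}$.*

When $k$ is much larger than both $B$ and $\log N$, each processor can be balanced from a private pool of tasks. Theorem 1 is then close to Lyubashevsky's subset sum algorithm [13], applied $q-1$ times. The new case is that of fewer tasks per processor, down to a constant, where pools must be shared. Theorem 2 adapts the reduction of Brakerski, Stephens-Davidowitz and Vaikuntanathan for $k$-SUM [14].

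We begin with a device that produces a set of tasks with a prescribed total. A *group* is a nonempty set $G$ of tasks. Its characteristic function is

$$\varphi_G(\theta)=\frac1{|G|}\sum_{j\in G}e^{2\pi i\theta a_j}.$$

Let $\Theta=\{\theta:\frac1{2M}\le|\theta|\le\frac12\}$. We call $h$ disjoint groups, with functions $\varphi_1,\dots,\varphi_h$, a *source* if

$$\sum_{i=1}^h\bigl(1-|\varphi_i(\theta)|^2\bigr)\ge\frac h5\quad\text{for all }\theta\in\Theta, \tag{6}$$

$$\int_\Theta\prod_{i=1}^h|\varphi_i(\theta)|\,d\theta\le\frac1{hM}. \tag{7}$$

A *kit* consists of $g=2^L$ disjoint sources. A *transversal* of a source or a kit takes one task from each of its groups. These definitions involve no randomness.

**Lemma 1.** *Let $g\ge2$ and $h\ge2^{22}g^2$. Given a kit, one can compute an integer $\tau\ge0$ with $\tau+M\le2ghM$ and then, for any integer $u\in[\tau,\tau+M)$, a transversal with total exactly $u$. This takes time $(NB)^{O(1)}2^{O(B/L)}$. It fails with probability $e^{-\Omega(N)}$ over the coins of the algorithm.*

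*Proof.* We first show that the total of a random transversal of one source is locally almost uniform. Let $f$ be its distribution.

For $0<|\theta|<1/(2M)$ put $\nu=\lceil1/(2M|\theta|)\rceil$. Then $\nu\le1/(M|\theta|)$ and $\nu\theta\in\Theta$. The quantity $1-|\varphi_i(\theta)|^2$ is an average of terms $1-\cos2\pi\theta(a-a')$, and $1-\cos\nu x\le\nu^2(1-\cos x)$. Hence Eq. (6) gives $\prod_i|\varphi_i(\theta)|\le e^{-hM^2\theta^2/10}$. For $|x-y|\le2M$, Fourier inversion and Eq. (7) now yield

$$|f(x)-f(y)|\le\int_{\mathbb R}4\pi M|\theta|\,e^{-hM^2\theta^2/10}d\theta+\frac2{hM}\le\frac{128}{hM}. \tag{8}$$

Divide the nonnegative integers into consecutive windows of length $W=2M$. The variance of $f$ is at most $hM^2/4$, so by Chebyshev's inequality some window has mass at least $1/(2\sqrt h)$. We sample $N^2$ transversals and select the most frequent window. By Hoeffding's inequality its mass is at least $1/(4\sqrt h)$, except with probability $e^{-\Omega(N)}$. By Eq. (8), $f$ conditioned on this window is uniform up to a pointwise relative error

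$$\frac{1024}{\sqrt h}\le\frac1{2g}. \tag{9}$$

Let $x_1,\dots,x_g$ be the left ends of the windows selected for the $g$ sources. Put

$$\tau=\sum_ix_i+\frac{g(W-1)}2-\frac M2,\qquad v=u-\sum_ix_i .$$

Since $0\le x_i\le hM$, the bounds on $\tau$ hold. It remains to find transversals with totals $x_i+y_i$, where $0\le y_i<W$ and $\sum y_i=v$.

Let $F$ be the distribution of a sum of $g$ independent uniform elements of $\{0,\dots,W-1\}$. It is symmetric, unimodal and at most $1/W$. The points with $F<1/(2gW)$ carry mass less than $\frac12$. The other points therefore form an interval of more than $M$ integers centered at $g(W-1)/2$. In particular,

$$WF(v)\ge\frac1{2g}. \tag{10}$$

We search with Wagner's tree [12] and analyze it by second moments, as in [15]. Let $m=2^b$ with $b=\max\{L,\lceil(B+1)/L\rceil\}$, so that $m\ge g$ and $W$ divides $m^L$. A trial runs as follows.

1. From each source, draw $m$ independent transversals with totals in its window. This is done by rejection, with a cutoff of $N^2m$ draws per sample that is reached with negligible probability.
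2. Choose $z_1,\dots,z_g\in\{0,\dots,W-1\}$ uniformly subject to $\sum z_i\equiv-v\pmod W$. A sample of total $x_i+y$ from source $i$ gets the label $y+z_i+W\rho \bmod m^L$. Here $\rho$ is uniform in $\{0,\dots,m^L/W-1\}$ and is drawn afresh for each sample.
3. Place the sources at the leaves of a complete binary tree. A tuple at a node takes one sample from each leaf below it. All samples *survive* at height 0. A tuple at height $j$ survives if both its halves survive and its labels sum to $0$ modulo $m^j$. List the survivors from the leaves upward.

Let $X$ be the number of survivors at the root with $\sum y_i=v$.

Suppose first that the $y$'s are exactly uniform. Then the labels are independent and uniform, and they are independent of the $z_i$. Conditioned on survival at height $j$, the label sum of a tuple is uniform on the multiples of $m^j$. Conditioned on both surviving, two distinct tuples have independent uniform sums. Both facts follow by induction, since distinct tuples differ in at least one half and the two halves use independent labels. The number $X_j$ of survivors at a node of height $j$ thus satisfies

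$$\mathbb EX_j=m,\qquad \mathbb EX_j^2=m+\frac{(\mathbb EX_{j-1}^2)^2-m^2}{m^2}.$$

For $V_j=\mathbb EX_j^2/m^2\ge1$ this gives $V_j+1/m\le(V_{j-1}+1/m)^2$. Since $V_0=1$, we get $V_L\le(1+1/m)^g\le e$.

Given the labels, the shifts $z_i$ make the vector $(y_i)$ of any root survivor uniform subject to $\sum y_i\equiv v\pmod W$. By Eq. (10), $\mathbb EX=mWF(v)\ge m/(2g)$. Also $\mathbb EX^2\le em^2$.

Each of these moments is a sum of probabilities of events that involve one or two samples per leaf. By Eq. (9), the true distribution therefore has $\mathbb EX\ge m/(4g)$ and $\mathbb EX^2\le e^2m^2$. Hence $\Pr(X>0)\ge1/(120g^2)$.

For the same reason, the expected total length of all lists is at most $4gm$. We abort a trial when this length exceeds $1000g^3m$. By Markov's inequality a trial still succeeds with probability at least $1/(250g^2)$, and $Ng^2$ trials suffice. ∎

Random tasks supply sources in two ways. The second is the important one, because it allows a kit to be used many times, however the earlier uses have biased it.

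**Lemma 2.** *There is a constant $C_1$ such that the following holds for large $N$.*

*(a) If $h\ge C_1\max\{B,\log N\}$, then $h$ fixed disjoint pairs of tasks form a source with probability at least $1-N^{-2}$.*

*(b) Let $B\le N^{1/10}\log N$ and $h\ge C_1\max\{1,B/\log N\}$. Fix $h$ disjoint groups of at least $N^{1/3}$ tasks each. With probability at least $1-N^{-2}$, they form a source after every deletion of at most a fraction $1/25$ from each group.*

*Proof.* Let $\psi$ be the characteristic function of the uniform distribution on $\{0,\dots,M-1\}$. Integrals without limits run over $[-\frac12,\frac12]$. We have $\int|\psi|^2=1/M$, and on $\Theta$

$$|\psi|\le\frac1{M\sin(\pi/2M)}\le\frac1{\sqrt2}.$$

(a) For a pair, $1-|\varphi(\theta)|^2=\sin^2\pi\theta(a-a')$. On $\Theta$ its mean is $(1-|\psi|^2)/2\ge\frac14$, and it is $\pi M$-Lipschitz in $\theta$. Hoeffding's inequality on a grid of $O(M)$ points gives Eq. (6), except with probability $O(M)e^{-\Omega(h)}$. Then $\prod|\varphi_i|\le e^{-h/10}$ on $\Theta$, which implies Eq. (7).

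(b) The same argument on a grid of $O(MN)$ points shows that all the groups satisfy

$$\sup_\theta|\varphi_G(\theta)-\psi(\theta)|\le N^{-1/20},$$

except with probability $O(MN^2)e^{-\Omega(N^{7/30})}$. Put $\ell=\lceil10B/\log N\rceil$, so that $N^{-\ell/10}\le1/M$. Then

$$\int|\varphi_G|^{2\ell}\le4^\ell\Bigl(\int|\psi|^{2\ell}+N^{-\ell/10}\Bigr)\le\frac{2\cdot4^\ell}M .$$

Let $G'$ be any subset containing at least $24/25$ of $G$. The number $|G'|^{2\ell}\int|\varphi_{G'}|^{2\ell}$ counts the pairs of $\ell$-tuples from $G'$ with equal totals. It can only grow when $G'$ is replaced by $G$; this is the classical majorant property of even moments. Hence $\int|\varphi_{G'}|^{2\ell}\le2\cdot5^\ell/M$.

On $\Theta$ we also have

$$|\varphi_{G'}|\le\tfrac{25}{24}\bigl(2^{-1/2}+N^{-1/20}+\tfrac1{25}\bigr)\le0.8 .$$

This gives Eq. (6). For large $C_1$ it also gives

$$\int_\Theta|\varphi_{G'}|^h\le0.8^{\,h-2\ell}\,\frac{2\cdot5^\ell}M\le\frac1{hM}.$$

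Eq. (7) follows from $\prod_i|\varphi_i|\le h^{-1}\sum_i|\varphi_i|^h$. ∎

A shared kit leaves behind far more tasks than one processor can hold. We cannot predict which tasks these will be, but we can prescribe their total. In the spirit of the absorbing method [16], which has been used for zero-sum partitions in groups [17], we prepare processors that will accept any leftover with that total. Our absorber works as a binary adder.

**Lemma 3.** *Let $Z$ be a nonempty set of tasks, let $\sigma$ be an integer between $0$ and their total, and let $T\ge10M$ be an integer. Put $q_0=(3B+2)|Z|$. One can compute a list of integers, called parts, each at least $T/5$ and with total $q_0T-\sigma$, that has the following property. For every $Z'\subseteq Z$ with total $\sigma$, the parts and the tasks of $Z'$ can be divided into $q_0$ sets of total $T$. Both computations take polynomial time.*

*Proof.* For $0\le x\le M$, a *token* $[x]$ is a part of size $\lceil T/5\rceil+x$. Suppose that $P$ and $Q$ have equal totals and that $Q$ consists of one or two tokens. A *converter* $P\to Q$ is a processor that holds $Q$ and one further part, which brings its load to $T$. If we have $P$ in hand, we may exchange it for $Q$, and the load stays $T$.

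For each task of $Z$, of size $a$, let $a^{(i)}$ be $a$ with its lowest $i$ bits set to zero. Provide the $B+1$ converters

$$\text{task},[0]\to[a],\qquad [a^{(i)}],[0]\to[a^{(i+1)}],\,[a^{(i)}-a^{(i+1)}]\quad(0\le i<B). \tag{11}$$

For each $0\le i<B$, provide $|Z|$ copies of the converter

$$[2^i],[2^i]\to[2^{i+1}],[0]. \tag{12}$$

We start with $Z'$ and $(B+1)|Z|$ tokens $[0]$ in hand. The converters (11) replace every task of $Z'$ by tokens for its binary digits. We then apply the converters (12) as often as possible for $i=0,1,\dots,B-1$ in turn. At stage $i$ there are fewer than $2|Z|$ tokens $[2^i]$, because they arise from the lowest $i+1$ bits of the tasks. So we have enough converters.

Every exchange preserves the total size and the number of tokens in hand. In the end we hold $\lfloor\sigma/M\rfloor$ tokens $[M]$, one token for each nonzero binary digit of $\sigma\bmod M$, and otherwise tokens $[0]$. This collection depends only on $\sigma$. For each of its $(B+1)|Z|$ tokens we provide in advance a processor with one part that complements it to $T$.

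This uses $q_0$ processors, and the parts have total $q_0T-\sigma$. Each complementary part is at least $T-2\lceil T/5\rceil-2M\ge T/5$. ∎

The parts are only numbers so far. Lemma 1 will realize each of them as a set of actual tasks.

*Proof of Theorem 1.* We may assume that $N$ is large. Except with probability $e^{-\Omega(N)}$, at least $2N/5$ tasks have size at least $M/2$. The total $S$ of all tasks then satisfies

$$T:=\lfloor S/q\rfloor\ge kM/6 .$$

We must give $S-qT$ processors the load $T+1$ and the others the load $T$.

Put $t=k\max\{B,\log N\}/B_0$. Let $g=2^L$ be the largest power of two with $g^4\le k/t$, and let

$$h=\lceil\max\{2^{22},C_1\}\,g^2t\rceil .$$

Then $gh=O(k/g)$. Taking $c$ small and $C$ large makes $k/t$, and hence $g$, as large as we like. We may therefore assume

$$gh\le10^{-4}k,\qquad L\ge\tfrac18\log(k/t). \tag{13}$$

If $B\ge\log N$, then $k/t=B_0/B$. Otherwise $2^B\le N$. In both cases $O(N)$ calls of Lemma 1 fit into the time (5).

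An *order* is a request for a set of unused tasks with a given total, which is at least $T/5$. Unused tasks outside the reserved kits are called *free*. To serve an order from a kit, we compute $\tau$ and add free tasks until the outstanding amount falls below $\tau+M$. Since $T/5\ge2ghM\ge\tau+M$ and every task is smaller than $M$, the outstanding amount then lies in $[\tau,\tau+M)$. Lemma 1 supplies it exactly. We must check that the free tasks do not run out.

Suppose first that $k>N^{1/10}$. Reserve $q-1$ kits made of pairs. By Lemma 2(a), all are valid with probability $1-O(1/N)$. Order the loads of processors $1,\dots,q-1$ in turn, each from its own kit, and free the rest of a kit after use.

While processor $\alpha$ is served, the unused tasks have total at least $(q-\alpha)T$. The $q-\alpha$ kits still reserved hold at most $2ghM<T$ each. So a free task is always available. Processor $q$ receives everything that remains, and its load is automatically correct.

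Now suppose that $k\le N^{1/10}$. Put $D=\lceil N^{1/3}\rceil$ and reserve $\lceil6q/D\rceil$ numbered kits, with $25D$ tasks in every group. By Eq. (13) they contain at most $N/50$ tasks. An order removes one task from each group. By Lemma 2(b), with probability $1-O(1/N)$, every kit can therefore serve $D$ orders. The total of any kit is less than

$$\sigma:=25ghDM\le DT/60 . \tag{14}$$

Outside the kits, choose a set $Y$ of tasks of size at least $M/2$ whose total lies in $(\sigma,\sigma+M]$. Let $Z$ consist of $Y$ and kit 1. Then $|Z|\le kD$, and since $q\ge N^{9/10}$,

$$q_0=(3B+2)|Z|=O(N^{8/15}\log N)\le q/2 .$$

One of the loads $T$ and $T+1$ is required on at least $q/2$ processors. Apply Lemma 3 to $Z$ and $\sigma$ with that load. We order all the parts, together with the loads of the other $q-q_0$ processors. The orders have total $S-\sigma$, so there are at most $6q$ of them.

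Split the orders into batches of $D$, allowing only the first batch to be smaller. Kit $i$ serves the $i$th batch from the end. Kits without a batch are free from the start. The rest of kit $i\ge2$ is freed after its batch. Tasks of $Y$ are used only when no other free task is available.

While kit $i\ge2$ is in use, the unused tasks have total at least

$$\sigma+(i-1)DT/5\ge\sigma+12(i-1)\sigma .$$

The set $Y$ and kits $1,\dots,i$ hold at most $\sigma+M+i\sigma$, which is smaller. So a free task outside $Y$ is always available. While kit 1 is in use, the unused total is at least $\sigma$, which exceeds the total of that kit. So a free task is again available, and all orders are served.

The leftover $Z'$ has total exactly $\sigma$. This is less than the total of $Y$, so some task of $Y$ was used. That can have happened only during the last batch, when no other free task remained, and no task was freed afterwards. Hence $Z'\subseteq Z$. Lemma 3, with each part replaced by the set ordered for it, completes a perfect schedule. ∎

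We turn to the lower bound. It rests on the following theorem of Gentry, Peikert and Vaikuntanathan [18], which sharpens results of Ajtai [19] and of Micciancio and Regev [20].

Let $n'$ and $\beta$ be polynomially bounded in $n$, and let $p\ge\beta\cdot\omega(\sqrt{n\log n})$ be prime. Suppose that an oracle, given a uniform matrix $\mathbf G\in\mathbb Z_p^{n\times n'}$, finds with constant probability an integer vector $\vec w$ such that

$$\mathbf G\vec w\equiv0\pmod p,\qquad0<\|\vec w\|_2\le\beta . \tag{15}$$

Then, with this oracle, SIVP on every $n$-dimensional lattice can be approximated within $\beta\cdot\tilde O(\sqrt n)$ in randomized polynomial time.

As in [14], we solve Eq. (15) one block of coordinates at a time. The passage between blocks is simple here, because one balanced schedule yields many disjoint relations at once.

*Proof of Theorem 2.* Suppose that a circuit of size $\mathcal T\ge N$ has the stated property. Put

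$$K=24\lceil k\rceil,\qquad\mu=2\gamma+5,\qquad n=\Bigl\lfloor\frac B{8\mu\log K}\Bigr\rfloor .$$

For large $B$ we have $n\ge\sqrt B$ and $K\le n^{2\gamma+1}$. It suffices to prove $\mathcal T\ge2^{\Omega(n)}$, so we may assume $N\le2^n$.

Take a prime $p\in[n^\mu,2n^\mu]$ and put $d=\lfloor B/(2\log p)\rfloor$. Then $p^d\le\sqrt M$ and $d\ge B/(8\mu\log n)\ge n\log K/\log n$. Divide the $n$ coordinates into $r=\lceil n/d\rceil$ blocks of length at most $d$. We have

$$K^r\le nK\le n^{2\gamma+2}. \tag{16}$$

Consider first $N$ independent uniform vectors on a block of length $d'\le d$. Read each as the base-$p$ expansion of an integer $V<p^{d'}$, and form the task

$$a=\lfloor(MV+U)/p^{d'}\rfloor ,$$

where $U$ is a fresh uniform element of $\{0,\dots,M-1\}$. These tasks are exactly uniform and independent, and $|V-ap^{d'}/M|\le1$.

Run the circuit on them. If the spread is at most $\sqrt M$ and some processor is idle, then $a_1\le\sqrt M$, which has probability $o(1)$. So with probability at least $\frac13$ we obtain a schedule with spread at most $\sqrt M$ and no idle processor. Form $\lfloor q/2\rfloor\ge q/3$ disjoint pairs of processors. At least $q/6=N/(6k)$ of these pairs hold at most $6k$ tasks.

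For each such pair, add the vectors on one processor and subtract those on the other. The corresponding signed sum $E$ of the integers $V$ satisfies $|E|\le6k+1$. Write $E=\sum_ip^i\Delta_i$, where $\Delta_i$ is the signed sum of the $i$th digits, so that $|\Delta_i|\le6k(p-1)$. Modulo $p$, the number $\Delta_i$ equals the integer

$$p^{-i}\Bigl(E-\sum_{j<i}p^j\Delta_j\Bigr),$$

whose absolute value is at most $6k+1\le K$. The signed sum of vectors is thus small modulo $p$ on the whole block.

Now start with $nNK^r$ independent uniform vectors in $\mathbb Z_p^n$. In round $j$, split the list into sets of $N$ vectors and apply the step above to block $j$ of each set. Except with probability $e^{-\Omega(n)}$, at least a quarter of the calls succeed. This leaves enough signed sums to form a new list of $1/K$ times the previous length.

The sums run over disjoint nonempty sets, chosen without looking at later blocks. Their later blocks are therefore again independent and uniform. After $r$ rounds we have, with probability $1-o(1)$, a nonempty signed sum of at most $K^r$ distinct initial vectors. Each of its coordinates is congruent to an integer of absolute value at most $K^r$.

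It remains to produce the initial vectors from an instance of Eq. (15) with $n'=n+n^2$. Write $\mathbf G=(\mathbf G_1|\mathbf G_2)$ with $\mathbf G_1$ square. With probability $1-o(1)$ the matrix $\mathbf G_1$ is invertible, and then $\mathbf H=\mathbf G_1^{-1}\mathbf G_2$ is uniform. We use the vectors $\mathbf H\vec x_j$, with independent uniform $\vec x_j\in\{0,1\}^{n^2}$.

By the leftover hash lemma [21], the total variation distance of $\mathbf H\vec x_j$ from uniform, averaged over $\mathbf H$, is at most $(p^n2^{-n^2})^{1/2}$. There are only $2^{O(n)}$ vectors, so the procedure still succeeds with probability $1-o(1)$. It gives $\vec z=\sum\pm\vec x_j$ and an integer vector $\vec e\equiv\mathbf H\vec z$, all with entries at most $K^r$ in absolute value. The vector $\vec w=(-\vec e,\vec z)$ satisfies $\mathbf G\vec w\equiv0$. By Eq. (16), its length is at most $\beta=2n^{2\gamma+3}$.

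We must check that $\vec w\ne0$. Condition on $\mathbf H$, on all the vectors $\mathbf H\vec x_j$, and on the other coins. This fixes the indices and signs in $\vec z$, while the $\vec x_j$ remain independent and uniform on their fibers. A given $\vec x_j$ is alone in its fiber with probability at most $p^n2^{-n^2}$. So with probability $1-o(1)$ none is alone, and then $\vec z=0$ has conditional probability at most $\frac12$.

We have solved Eq. (15) with probability at least $\frac13$ by a circuit of size $(n\mathcal T)^{O(1)}$. The quoted theorem and (H) give $\mathcal T\ge2^{\Omega(n)}=2^{\Omega(B/\log k)}$. ∎

*Proof of the Corollary.* (i) Existence follows from Theorem 1. Suppose that $B=O(\log N\log k)$. Then $B_0/B=\Omega(k/\log k)$ and $B_0/B\ge2$, so $\log(B_0/B)=\Omega(\log k)$ and the time (5) is polynomial. Otherwise $B/(\log N\log k)$ tends to infinity along a subsequence. There $k\le B^{O(1)}$, and Theorem 2 rules out polynomial time.

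(ii) In both cases of Eq. (4) we have $B_0/B\ge k^{\varepsilon/2}$ for large $k$. Theorem 1 gives the upper bound. Theorem 2 and the time needed to read the input give the lower bound. ∎

In summary, when $C\le k\le N^{1/10}$, perfect schedules exist and can be constructed up to a constant fraction of the threshold $B_c$ of [2]. For bounded $k\ge C$ the construction takes polynomial time. If $k$ diverges but stays polylogarithmic, and (H) holds, the polynomial region ends at $B\asymp\log N\log k$. This is a vanishing fraction, of order $(\log k)/k$, of the "easy" phase.

Several questions remain open. Near $B_c$ the exponents of our two bounds differ by a factor $\log k$. For $k>N^{1/10}$ the algorithm stops a factor of order $\log q$ short of $B_c$. For superpolylogarithmic $k$, and in particular for $q=2$, we have not shown that Eq. (3) is the limit of polynomial time.

---

[1] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979).

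[2] H. Bauke, S. Mertens and A. Engel, Phase transition in multiprocessor scheduling, Phys. Rev. Lett. **90**, 158701 (2003); cond-mat/0208081.

[3] I. P. Gent and T. Walsh, in *Proc. ECAI-96* (Wiley, 1996), p. 170.

[4] S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998).

[5] C. Borgs, J. Chayes and B. Pittel, Random Struct. Alg. **19**, 247 (2001).

[6] A. Bovier and I. Kurkova, Poisson convergence in the restricted $k$-partitioning problem, cond-mat/0409532.

[7] N. Karmarkar and R. M. Karp, The differencing method of set partitioning, Report UCB/CSD 82/113 (1982).

[8] A. Flaxman and B. Przydatek, Solving medium-density subset sum problems in expected polynomial time, in *Proc. STACS* (2005).

[9] D. Gamarnik and E. C. Kızıldağ, Algorithmic obstructions in the random number partitioning problem, Ann. Appl. Probab. **33** (2023).

[10] N. Vafa and V. Vaikuntanathan, Symmetric perceptrons, number partitioning and lattices, in *Proc. STOC* (2025).

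[11] A. Blum, A. Kalai and H. Wasserman, J. ACM **50**, 506 (2003).

[12] D. Wagner, A generalized birthday problem, in *Proc. CRYPTO* (2002).

[13] V. Lyubashevsky, The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem, in *Proc. APPROX/RANDOM* (2005).

[14] Z. Brakerski, N. Stephens-Davidowitz and V. Vaikuntanathan, On the hardness of average-case $k$-SUM, in *Proc. APPROX/RANDOM* (2021).

[15] L. Minder and A. Sinclair, The extended $k$-tree algorithm, J. Cryptology **25**, 349 (2012).

[16] V. Rödl, A. Ruciński and E. Szemerédi, Combin. Probab. Comput. **15**, 229 (2006).

[17] A. Müyesser and A. Pokrovskiy, A random Hall–Paige conjecture, arXiv:2204.09666.

[18] C. Gentry, C. Peikert and V. Vaikuntanathan, Trapdoors for hard lattices and new cryptographic constructions, in *Proc. STOC* (2008).

[19] M. Ajtai, Generating hard instances of lattice problems, in *Proc. STOC* (1996).

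[20] D. Micciancio and O. Regev, SIAM J. Comput. **37**, 267 (2007).

[21] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, SIAM J. Comput. **28**, 1364 (1999).
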